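\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{A Counting Proof for Secretive Coded Caching\\ with Shared Caches and PDAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching, each user must recover the file it requests and, acting alone, learn nothing about the other files. Peter, Namboodiri and Rajan showed that every $(\Lambda,F,Z,S)$ placement delivery array (PDA) gives such a scheme for $N$ independent uniform files, when the users share $\Lambda$ helper caches of $NZ/(F-Z)$ files each and every user has a private cache of one file. We give a simpler proof of their theorem, in which secrecy is deduced from decodability. Once the unrequested files are fixed, a user's observation determines all the remaining randomness in the system and has exactly the same length. It is therefore uniform. The proof needs no theorem on secret sharing, no generalized PDA, and no case analysis of the transmissions for secrecy. It gives the same rate and subpacketization level, for every user-to-cache association, every demand vector and every file size of $(F-Z)\ell$ bits with $2^\ell\ge F$.
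\end{abstract}

\section{Introduction}

Coded caching, introduced by Maddah-Ali and Niesen \cite{MaN}, fills caches before the demands are known so that one transmission can later serve several users. Yan \emph{et al.} \cite{YCT} described a large class of such schemes by placement delivery arrays (PDAs), which help keep the number of packets per file small. Parrinello, \"Unsal and Elia \cite{PUE} studied networks in which several users share a helper cache. Their delivery proceeds in rounds, each serving at most one user per cache.

Ravindrakumar \emph{et al.} \cite{RPKP} added the requirement that a user learn nothing about the files it did not request. They cache secret shares of the files and add a one-time pad to each transmission. Meel and Rajan carried this design to shared caches \cite{MeR} and, for dedicated caches, to arbitrary PDAs \cite{MeR1}. The main theorem of Peter, Namboodiri and Rajan \cite[Theorem~1]{PNR} covers arbitrary PDAs and shared caches together. That theorem is the subject of this paper.

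The proof in \cite{PNR} quotes the existence of non-perfect secret sharing schemes with shares of optimal size. It then expands the PDA into a generalized PDA and quotes a structural property of that array from \cite{PeR}. Its secrecy identities concern a user's caches and the shares of its requested file, so a further step is needed to include the broadcast. The usual step, given in words in \cite[Section~V-D]{MeR1}, separates the transmissions whose keys the user holds from the others. Fang, Liu and Kang \cite[Section~III-D]{FLK} carry this out in full for a related dedicated-cache scheme, which also hides the demands. They show that part of the observation is uniform by means of an invertible block triangular matrix, and then simulate the remaining part from the requested file.

We keep the scheme of \cite{PNR}, with an explicit choice of shares, and replace its analysis. The idea is to \emph{count the requested file as part of the randomness that hides the other files}. The whole observation of a user then has the same length as this randomness. Secrecy reduces to the injectivity of one map, and the main step of that injectivity is the decoding that has to be proved anyway.

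The ingredients have earlier sources. Polynomial shares go back to Shamir \cite{Sha} and, with several data symbols per polynomial, to \cite{McS,BlM}. The form used below also appears in \cite{FLK}. Proving secrecy by showing that an observer who is told the secret could recover all the random symbols is a standard device in secure storage; see Shah, Rashmi and Kumar \cite{SRK}. Our contribution is to apply this device to a legitimate user, with its own file among the random symbols.

\subsection{Contributions}
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{PNR}. Its tools are the uniqueness of polynomial interpolation and the fact that an injective map from a finite set to itself is a permutation.
\item One count treats both caches of a user and the entire broadcast at once, for repeated as well as distinct demands. The defining condition C3 of a PDA is needed only for decoding, where it is applied directly to the given array.
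\end{itemize}
The lower bound and the order-optimality statement in \cite{PNR} are separate results and are not reproved here.

Section~\ref{sec:prelim} collects the preliminaries and Section~\ref{sec:setup} fixes the model. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:con} concludes.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$, with $[0]$ empty, and $\Fq$ for the field with $q$ elements. A \emph{symbol} is an element of $\Fq$. The notation $s\in\mathbf p_\lambda$ means that the integer $s$ occurs in column $\lambda$ of the array $\mathbf P$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Placement Delivery Array (PDA)}

\begin{defn}[\cite{YCT}]
A $(\Lambda,F,Z,S)$ PDA is an $F\times\Lambda$ array $\mathbf P=(p_{j,\lambda})$ with entries in $[S]\cup\{\star\}$ such that:
\begin{enumerate}[label=C\arabic*.,leftmargin=*]
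\item Every column has exactly $Z$ stars.
\item Every $s\in[S]$ occurs in $\mathbf P$.
\item If distinct cells $(j,\lambda)$ and $(j',\mu)$ hold the same integer, then $j\ne j'$, $\lambda\ne\mu$ and $p_{j',\lambda}=p_{j,\mu}=\star$.
\end{enumerate}
\end{defn}

\subsection{Polynomials}
We identify a polynomial of degree less than $r$ over $\Fq$ with its $r$ coefficients. Its values at any $r$ distinct points determine it, because a nonzero polynomial of degree less than $r$ has fewer than $r$ roots.

\section{Problem Setup}\label{sec:setup}

The $(\Lambda,K,M,N)$ shared caching problem of \cite{MeR,PNR} is as follows. A server holds a library $W=(W_1,\dots,W_N)$ of independent uniform files of $B$ bits each, and can broadcast without error to $K$ users. There are $\Lambda$ helper caches of $MB$ bits each, and every user has a private cache of $B$ bits. There are four phases.

\begin{enumerate}[label=(\alph*),leftmargin=*]
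\item \emph{Helper cache placement.} Using the library and private randomness, the server stores $C_\lambda$ in helper cache $\lambda$. It knows neither the association nor the demands. For every $\lambda$ we require
\begin{equation}\label{eq:helper}
I(W;C_\lambda)=0.
\end{equation}

\item \emph{User-to-cache association.} Each user is attached to one helper cache. Cache $\lambda$ receives $L_\lambda\ge0$ users, which we name $(\lambda,i)$, $i\in[L_\lambda]$. The association profile is $(L_1,\dots,L_\Lambda)$, and $\sum_\lambda L_\lambda=K$.

\item \emph{User cache placement.} Still without knowing the demands, the server stores random keys $U_{\lambda,i}$ in the private cache of user $(\lambda,i)$. For every user we require
\begin{equation}\label{eq:user}
I(W;C_\lambda,U_{\lambda,i})=0.
\end{equation}

\item \emph{Delivery.} User $(\lambda,i)$ requests the file with index $d_{\lambda,i}\in[N]$. The association and the demands are public and are treated as fixed. The server broadcasts a message $X$ of $R_sB$ bits, computed from the library and the cache contents. For every user, with $d=d_{\lambda,i}$, we require
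\begin{align}
H(W_d\mid C_\lambda,U_{\lambda,i},X)&=0,\label{eq:dec}\\
I\big((W_n)_{n\ne d};C_\lambda,U_{\lambda,i},X\big)&=0.\label{eq:sec}
\end{align}
\end{enumerate}

A scheme is \emph{secretive} if \eqref{eq:helper}--\eqref{eq:sec} hold for every demand vector in $[N]^K$. Its \emph{rate} is the largest $R_s$ over these vectors. As in \cite[Theorem~1]{PNR}, \emph{subpacketization level} $F$ means that each file is encoded into $F$ packets of equal size.

\section{Main Results}\label{sec:main}

In \cite{PNR}, each file is cut into $F-Z$ equal parts, and $B$ is taken large enough for the secret sharing scheme to exist. We make this standing assumption explicit.

\begin{thm}[{\cite[Theorem~1]{PNR}}]\label{thm:main}
Let $\mathbf P$ be a $(\Lambda,F,Z,S)$ PDA with $\frac ZF=\frac M{M+N}$, and let $B=(F-Z)\ell$ for a positive integer $\ell$ with $2^\ell\ge F$. Then the $(\Lambda,K,M,N)$ shared caching problem has a secretive scheme with subpacketization level $F$ whose rate, for every association profile, is
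\begin{equation}\label{eq:rate}
R_s=\frac{1}{F-Z}\sum_{s\in[S]}\max\{L_\lambda:s\in\mathbf p_\lambda\}.
\end{equation}
In particular, if $L_1\ge\dots\ge L_\Lambda$, as in \cite{PNR}, then
\begin{equation}\label{eq:sorted}
R_s=\frac{\sum_{s\in[S]}L_{\tau_s}}{F-Z},\qquad
\tau_s=\min\{\lambda:s\in\mathbf p_\lambda\}.
\end{equation}
\end{thm}

Section~\ref{sec:proof} contains the proof. Two known special cases follow.

\begin{corollary}[\cite{PNR,MeR1}]
Under the assumptions of Theorem~\ref{thm:main}, a uniform profile has rate $\frac{KS}{\Lambda(F-Z)}$. With one user per helper cache, that is, with dedicated caches of $M+1$ files, the rate is $\frac S{F-Z}$.
\end{corollary}

\begin{proof}
Each maximum in \eqref{eq:rate} equals $K/\Lambda$.
\end{proof}

\section{The Scheme and the Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $q=2^\ell$ and fix distinct points $\alpha_1,\dots,\alpha_F\in\Fq$. All random symbols drawn by the server are uniform, and are independent of one another and of the library.

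\subsection{Helper Cache Placement Phase}
Read the file $W_n$ as a polynomial of degree less than $F-Z$. The server draws polynomials $V=(V_1,\dots,V_N)$ of degree less than $Z$ and forms
\[
f_n(x)=V_n(x)+x^ZW_n(x).
\]
Thus $f_n$ has $F$ coefficients, of which the top $F-Z$ are the file. The packets of file $n$ are $f_n(\alpha_1),\dots,f_n(\alpha_F)$. Helper cache $\lambda$ stores
\[
C_\lambda=\big(f_n(\alpha_j):n\in[N],\ p_{j,\lambda}=\star\big).
\]
By C1 this is $NZ$ symbols, or $NZ/(F-Z)=M$ files.

\subsection{Association and User Cache Placement Phases}
Once the association is known, put
\[
m_s=\max\{L_\lambda:s\in\mathbf p_\lambda\},\qquad m=\sum_{s\in[S]}m_s.
\]
The maxima exist by C2. The server draws $m$ key symbols $T=(T_{s,i}:s\in[S],\ i\in[m_s])$. User $(\lambda,i)$ stores one key for each integer entry of its column:
\[
U_{\lambda,i}=(T_{s,i}:s\in\mathbf p_\lambda).
\]
These keys exist because $i\le L_\lambda\le m_s$. They occupy $F-Z$ symbols, or one file.

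\subsection{Delivery Phase}
The broadcast $X$ has one symbol for each key:
\begin{equation}\label{eq:X}
X_{s,i}=T_{s,i}+\sum_{(j,\mu):\ p_{j,\mu}=s,\ L_\mu\ge i}f_{d_{\mu,i}}(\alpha_j).
\end{equation}

\subsection{Decoding}\label{sec:dec}
Fix a demand vector and a user $(\lambda,i)$, and let $d=d_{\lambda,i}$. If $p_{j,\lambda}=\star$, then $f_d(\alpha_j)$ is in $C_\lambda$. If $p_{j,\lambda}=s$, then $f_d(\alpha_j)$ is the term of $X_{s,i}$ coming from the cell $(j,\lambda)$. The user holds the key $T_{s,i}$. It also holds the term coming from any other cell $(j',\mu)$, since $p_{j',\lambda}=\star$ by C3. Subtracting these leaves $f_d(\alpha_j)$.

The user thus has $F$ values of $f_d$. They determine $f_d$ and hence $W_d$, which proves \eqref{eq:dec}.

\subsection{Proof of Secrecy}
For the same user, condition on arbitrary values of the files $W_n$, $n\ne d$. The scheme then defines a map
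\begin{equation}\label{eq:map}
(V,\,W_d,\,T)\longmapsto(C_\lambda,\,U_{\lambda,i},\,X)
\end{equation}
from $\Fq^{NZ}\times\Fq^{F-Z}\times\Fq^{m}$ to itself, and its input is uniform. The map is injective, because the input can be read from the output:
\begin{enumerate}[label=(\roman*)]
\item Decoding gives $W_d$.
\item With all the files known, $C_\lambda$ gives the values of each $V_n=f_n-x^ZW_n$ at $Z$ points, and hence gives $V$.
\item With all the $f_n$ known, $X$ gives $T$ by \eqref{eq:X}.
\end{enumerate}
So \eqref{eq:map} is a permutation and its output is uniform, whatever the values of the other files. This proves \eqref{eq:sec}.

For the placement conditions, fix the whole library and any $\lambda\in[\Lambda]$. By (ii), $V\mapsto C_\lambda$ is a permutation of $\Fq^{NZ}$. Hence $(C_\lambda,T)$ is uniform whatever the library, which proves \eqref{eq:helper} and \eqref{eq:user}.

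\subsection{Calculation of Rate}
The broadcast is a function of the library and the cache contents, as the model asks, by (ii) and because every key is stored by some user. It has $m$ symbols for every demand vector, and a file has $F-Z$ symbols. This gives \eqref{eq:rate}. For a non-increasing profile, $m_s=L_{\tau_s}$, which gives \eqref{eq:sorted}. Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\subsection{Example}
We illustrate the count on the example of \cite{PNR}, with $N=K=M=21$, profile $(6,5,4,3,2,1)$ and the $(6,4,2,4)$ PDA
\[
\mathbf P=\begin{pmatrix}
\star&\star&\star&1&2&3\\
\star&1&2&\star&\star&4\\
1&\star&3&\star&4&\star\\
2&3&\star&4&\star&\star
\end{pmatrix}.
\]
We may take $q=4$. Here $(m_1,m_2,m_3,m_4)=(6,6,5,3)$, so $m=20$ and $R_s=10$. User $(1,1)$ has $f_n(\alpha_1)$ and $f_n(\alpha_2)$ for all $n$, and the keys $T_{1,1}$ and $T_{2,1}$. It obtains its two missing packets from
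\begin{align*}
X_{1,1}&=T_{1,1}+f_{d_{1,1}}(\alpha_3)+f_{d_{2,1}}(\alpha_2)+f_{d_{4,1}}(\alpha_1),\\
X_{2,1}&=T_{2,1}+f_{d_{1,1}}(\alpha_4)+f_{d_{3,1}}(\alpha_2)+f_{d_{5,1}}(\alpha_1).
\end{align*}
In all, it sees $42+2+20=64$ symbols. Given the other twenty files, these determine the $42$ coefficients of $V$, the $2$ symbols of its own file and the $20$ keys. Its observation is therefore uniform on $\mathbb F_4^{64}$ for every value of the other files.

\section{Conclusion}\label{sec:con}
In the PDA scheme for shared caches, a helper cache is as long as the placement randomness, a private cache is as long as a file, and the broadcast is as long as the list of keys. A user who decodes its file therefore has no room left in its observation for information about the other files. This reduces the theorem of \cite{PNR} to the ordinary PDA decoding step and one count.

\end{document}
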